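# A BERNSTEIN-VON MISES THRESHOLD AND CUTOFF FOR DOSS'S SAMPLER WITH DOUBLY CENSORED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Dirichlet process posterior for doubly censored data can be computed by the Gibbs sampler of Doss. We determine how many iterations are needed from the worst starting point, under the regularity conditions of Kim's Bernstein-von Mises theorem. These conditions include that left censoring is bounded away from zero and ends by a time $T$. Let $\rho\in(0,1)$ be the largest probability that a survival time in $[0,T]$ is censored, and let $t_n=\log n/\log(1/\rho)$. On $[0,T]$, the output satisfies the Bernstein-von Mises theorem after $t_n/2+O(\log\log n)$ iterations, and it fails to do so after $t_n/2+O(1)$. Its total variation distance from the posterior has a cutoff at $t_n$, twice as late. On the whole range of the data, if the censoring hazard beyond $T$ is $\kappa$ times the survival hazard, the mixing time is $n^{\kappa/(1+\kappa)}$ up to logarithmic factors.

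**Key words and phrases:** Bernstein-von Mises theorem, cutoff, Dirichlet process, doubly censored data, Gibbs sampler.

## 1. Introduction

Consider i.i.d. triples $(X_i,Y_i,Z_i)$, where $X_i$ is a survival time and $Z_i\le Y_i$ are left and right censoring times. Their survival functions are $S_X,S_Y,S_Z$. The data $\mathrm D_n$ consist of $W_i=\max\{Z_i,\min(X_i,Y_i)\}$ and $\delta_i$, $i=1,\dots,n$, where $\delta_i=1,2,3$ according as $Z_i<X_i\le Y_i$, $X_i>Y_i$ or $X_i\le Z_i$. The distribution $F$ of the survival times receives the Dirichlet process prior $\mathrm{DP}(\alpha)$, where $\alpha$ is a fixed finite measure with support $[0,\infty)$.

The nonparametric maximum likelihood estimator $\hat F$ solves the self-consistency equation of Turnbull (1974). Its Gaussian limit was obtained by Chang (1990) and Gu and Zhang (1993). The Bernstein-von Mises theorem of Kim (2009) states that the posterior law of $\sqrt n(F-\hat F)$ has the same limit on an interval $[0,T]$. To compute credible intervals, Kim used the Gibbs sampler of Doss (1994).

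We ask how far the theorem extends from the exact posterior to the $k$th iterate $F_k$ of this sampler. Under Kim's conditions, listed in Section 2, put

$$\rho=1-\min_{0\le t\le T}\{S_Y(t)-S_Z(t)\},\qquad t_n=\frac{\log n}{\log(1/\rho)},$$

and suppose that $\rho>0$. For $F_k$ on $[0,T]$, and the worst starting point, we prove the following.

| Property | Fails if | Holds if |
|---|---|---|
| Bernstein-von Mises theorem | $\sqrt n\,\rho^k\not\to0$ | $\sqrt n(\log n)^3\rho^k\to0$ |
| Convergence to the posterior in total variation | $n\rho^k\to\infty$ | $n(\log n)^3\rho^k\to0$ |

The two thresholds are thus $t_n/2$ and $t_n$, to within $O(\log\log n)$ iterations. They depend on neither $\alpha$ nor $S_X$. Between them, the output has the correct Gaussian limit while its total variation distance from the posterior tends to one. We also show that the fixed interval is essential. On the whole range of the data, with proportional hazards beyond $T$, the mixing time is polynomial in $n$, and we find its exponent.

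Doss (1994) proved that the sampler converges for a fixed data set. The link between missing information and the speed of EM and data augmentation goes back to Dempster, Laird and Rubin (1977) and Liu, Wong and Kong (1994). For parametric models, Nielsen (2000) and Kamatani (2014) approximated such algorithms by Gaussian autoregressions, and Ascolani and Zanella (2024) used Bayesian asymptotics to bound mixing times from warm starts. Diaconis, Khare and Saloff-Coste (2008) obtained sharp rates for conjugate Gibbs samplers by diagonalizing them. These results do not cover an infinite-dimensional parameter with an arbitrary start, and we know of no published bound for Doss's sampler that is sharp in $n$.

Our upper bounds come from a coupling that follows two distances at once: the distance between two distribution functions, and the total mass on which they disagree. Couplings on two scales were used for the mean-field Ising model by Levin, Luczak and Peres (2010). Our lower bounds come from following the copies of the initial imputations, which die out like a subcritical branching process.

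We also need Kim's theorem for the exact posterior. Its published proof relies on an identity between two posteriors that fails in general, as we show in the Appendix. We therefore include an independent proof.

Section 2 describes the sampler and its linearization. Section 3 gives the two basic estimates, and Section 4 derives the thresholds. Section 5 treats the whole range of the data.

## 2. The Sampler and Its Linearization

The following conditions of Chang (1990) and Kim (2009) are in force throughout.

- **A1.** $X_i$ is independent of $(Y_i,Z_i)$.
- **A2.** $Z_i\le Y_i$ almost surely.
- **A3.** $g(t):=S_Y(t)-S_Z(t)>0$ for $t>0$.
- **A4.** $S_X,S_Y,S_Z$ are continuous on $[0,\infty)$, and $0<S_X(t)<1$ for $t>0$.
- **A5.** $X_i$ and $Y_i$ are almost surely positive and finite.
- **A6.** $\Pr(Z_i=0)>0$, and $Z_i\in\{0\}\cup[\tau,T]$ almost surely for some $0<\tau<T<\infty$.

Then $g_*:=\min_{[0,T]}g>0$. We assume $\rho=1-g_*>0$, since otherwise nothing is censored before $T$.

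### 2.1. The sampler

Write $[x]$ for the unit mass at $x$, and $\bar\alpha$ for the total mass of $\alpha$. Let $C_i$ be $\{W_i\}$, $(W_i,\infty)$ or $[0,W_i]$ according as $\delta_i=1,2,3$. The posterior is

$$\Pi_n(dF)\propto\prod_{\delta_i\ne1}F(C_i)\ \mathrm{DP}\Big(\alpha+\sum_{\delta_i=1}[W_i]\Big)(dF).\tag{2.1}$$

A *start* is any vector $\xi^0$ with $\xi_i^0\in C_i$ for all $i$. The sampler alternates the steps

$$F_k\mid\xi^k\sim\mathrm{DP}\Big(\alpha+\sum_{i=1}^n[\xi_i^k]\Big),\qquad \xi_i^{k+1}\mid F_k\sim F_k(\cdot\mid C_i)\ \text{ independently}.$$

It is stationary when $\xi^0$ is drawn from the posterior law of $(X_1,\dots,X_n)$.

For $s\ge T$, let $F^{(s)}$ be the image of $F$ when $(s,\infty)$ is collapsed to one point. Each $C_i$ contains $(s,\infty)$, is contained in it, or is disjoint from it. Hence $F_k^{(s)}$ is itself a Markov chain, and

$$d_n(k,s)=\sup_{\xi^0}d_{TV}\big(\mathcal L(F_k^{(s)}\mid \mathrm D_n,\xi^0),\ \Pi_n^{(s)}\big)\in[0,1]$$

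is nonincreasing in $k$.

Until Section 5 we take $s=T$ and drop the superscript. We work on the ordered set $\mathcal X=[0,T]\cup\{\partial\}$, where $\partial$ stands for $(T,\infty)$. Let $\mu$ be the true law of $X_i$ on $\mathcal X$, and put $g(\partial)=g(T)$ and $m=1-g$.

Call an observation *exact* if $\delta_i=1$ or $W_i>T$. Exact observations have subdistribution $g\mu$. Let $\mathcal C$ index the remaining observations. Their sets belong to

$$\mathcal S=\{(y,\partial]:0\le y\le T\}\cup\{[0,z]:\tau\le z\le T\},$$

and $c_0:=\inf_{\mathcal S}\mu(C)>0$. These sets have subdistribution $\mu(C)\,b(dC)$, where $b$ is $-dS_Y(y)$ on the first family and $-dS_Z(z)$ on the second. Note that

$$b(\mathcal S)\le2,\qquad b\{C:x\in C\}=m(x)\le\rho\quad(x\in\mathcal X).\tag{2.2}$$

For a signed measure $\Delta$, let $\|\Delta\|=\sup_I|\Delta(I)|$ over intervals $I\subset\mathcal X$, and let $\|\Delta\|_1=|\Delta|(\mathcal X)$. The letters $K$ and $c$ denote positive constants that do not depend on $n$, $k$, the data or the start. Inequalities are asserted for large $n$. Put

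$$\eta_n=n^{-1/2}\log n,\qquad N=\lceil(\log n)^2\rceil .$$

Let $\Omega_n$ be the event that the three empirical subdistribution functions of $(W_i,\delta_i)$ are uniformly within $\eta_n$ of their expectations. Then $\Pr(\Omega_n)\to1$. We discard the null events that the $W_i$ have ties, hit an atom of $\alpha$, or give a set outside $\mathcal S$ for some $i\in\mathcal C$. Probabilities concerning the sampler are conditional on data in $\Omega_n$.

### 2.2. The self-consistency map

Let $E_n=n^{-1}\sum_{i\notin\mathcal C}[X_i]$, a measure on $\mathcal X$, and define

$$\Psi_nF=E_n+\frac1n\sum_{i\in\mathcal C}F(\cdot\mid C_i),\qquad \Psi F=g\mu+\int F(\cdot\mid C)\,\mu(C)\,b(dC).$$

Then $\Psi_n\hat F=\hat F$ and $\Psi\mu=\mu$. Let $\mathcal G$ be the set of probability measures with $F(C)\ge g_*c_0/2$ for all $C\in\mathcal S$. The map $\Psi$ sends $\mathcal G$ into itself. Expanding the ratio $F(I\cap C)/F(C)$ shows that $\Psi$ is Lipschitz on $\mathcal G$ for $\|\cdot\|$, and that

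$$\|\Psi F-\mu-M(F-\mu)\|\le K\|F-\mu\|^2,\tag{2.3}$$

where

$$M\Delta=m\Delta-A\Delta,\qquad A\Delta=\int\mu(\cdot\mid C)\,\Delta(C)\,b(dC).$$

Suppose that the supremum of $|\varphi(C)|$, and the variation of $\varphi(C)$ as a function of the endpoint of $C$, are at most $V$. Integration by parts gives

$$\Big|\frac1n\sum_{i\in\mathcal C}\varphi(C_i)-\int\varphi(C)\mu(C)\,b(dC)\Big|\le KV\eta_n.\tag{2.4}$$

Put $m_{n,F}(x)=n^{-1}\sum_{i\in\mathcal C}1\{x\in C_i\}/F(C_i)$. By (2.4), uniformly over $F\in\mathcal G$ and $x\in\mathcal X$,

$$\|\Psi_nF-\Psi F\|\le K\eta_n,\qquad |m_{n,F}(x)-m(x)|\le K(\eta_n+\|F-\mu\|),\tag{2.5}$$

$$n^{-1}\#\{i\in\mathcal C:x\in C_i\}\ge c_0m(x)-K\eta_n.\tag{2.6}$$

**Lemma 1.** *For all $k\ge0$, $\|M^k\Delta\|\le K(k+1)^2\rho^k\|\Delta\|$.*

**Proof.** For $h\in L^2(\mu)$ we have $M(h\mu)=(Hh)\mu$, where

$$Hh=mh-\int 1_C\,\mathrm E_\mu(h\mid C)\,b(dC).$$

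The operator $H$ is self-adjoint, and by (2.2),

$$0\le\langle h,Hh\rangle=\int\mathrm{Var}_\mu(h\mid C)\,\mu(C)\,b(dC)\le\rho\langle h,h\rangle.\tag{2.7}$$

The measure $A\Delta$ has a $\mu$-density bounded by $2\|\Delta\|/c_0$. Hence $\|M^jA\Delta\|\le K\rho^j\|\Delta\|$.

The function $m^j$ is at most $\rho^j$ and has variation at most $2j\rho^{j-1}$. Hence $\|m^j\Delta\|\le K(j+1)\rho^j\|\Delta\|$. The lemma now follows from

$$M^k\Delta=m^k\Delta-\sum_{j<k}M^{k-1-j}A(m^j\Delta).\qquad\square$$

The next proof starts from the familiar Kullback-Leibler inequality for EM iterations; see Csiszár and Tusnády (1984).

**Lemma 2.** *For all $F\in\mathcal G$ and $k\ge0$, $\|\Psi^kF-\mu\|\le K\rho^{k/2}$.*

**Proof.** Write $F=f\mu+F^\perp$, with $F^\perp$ singular to $\mu$, and let $\mathrm{KL}(F)=-\int\log f\,d\mu$. After one iteration we may assume $f\ge g_*$, so that $\mathrm{KL}(F)\le\log(1/g_*)$. The absolutely continuous part of $\Psi F$ has density

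$$f(x)\Big\{\frac{g(x)}{f(x)}+\int_{C\ni x}\frac{\mu(C)}{F(C)}\,b(dC)\Big\}.$$

By (2.2), the expression in braces is an average. Jensen's inequality and $u\log(u/v)\ge u-v$ give

$$\begin{aligned}\mathrm{KL}(F)-\mathrm{KL}(\Psi F)&\ge-\int g\log f\,d\mu+\int\{\mu(C)-F(C)\}\,b(dC)\\&=\int g(f-1-\log f)\,d\mu+\int g\,dF^\perp\ \ge\ g_*\mathrm{KL}(F).\end{aligned}$$

Thus $\mathrm{KL}(\Psi F)\le\rho\,\mathrm{KL}(F)$, and Pinsker's inequality finishes the proof. $\square$

**Lemma 3.** *There is $K_0$ such that, from any start, with probability at least $1-n^{-2}$,*

$$F_k\in\mathcal G\quad\text{and}\quad\|F_k-\mu\|\le e_k:=K_0(\rho^{k/2}+\eta_n)\tag{2.8}$$

*for all $0\le k\le N$. Also $\|\hat F-\mu\|\le K\eta_n$.*

**Proof.** Let $P_k=n^{-1}\sum_i[\xi_i^k]$. With probability at least $1-n^{-2}$,

$$\|F_k-P_k\|+\|P_{k+1}-\Psi_nF_k\|\le K\eta_n\qquad(k\le N).$$

To see this, take a union bound over $k$ and over $O(n)$ quantiles of the conditional mean measure, using both open and closed half-lines. For the second term apply Hoeffding's inequality. For the first, use that a $\mathrm{Beta}(u,v)$ variable is sub-Gaussian with variance proxy $1/\{4(u+v+1)\}$ (Marchal and Arbel (2017)).

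Since $P_k\ge E_n$, we get $F_k\in\mathcal G$. By (2.5), $\|F_{k+1}-\Psi F_k\|\le K\eta_n$. If $L\ge2$ is a Lipschitz constant of $\Psi$, Lemma 2 gives

$$\|F_k-\mu\|\le K\rho^{j/2}+KL^j\eta_n\qquad(j\le k).$$

Taking $j=\min\{k,\lfloor\log n/(4\log L)\rfloor\}$ yields $\|F_k-\mu\|\le K(\rho^{k/2}+n^{-\gamma})$ for some $\gamma>0$.

By Lemma 1, the norm $\|\Delta\|_*=\sum_{j\ge0}\rho^{-j/2}\|M^j\Delta\|$ is equivalent to $\|\Delta\|$, and $\|M\Delta\|_*\le\sqrt\rho\,\|\Delta\|_*$. So (2.3) gives

$$\|F_{k+1}-\mu\|_*\le\sqrt\rho\,(1+K\rho^{k/2}+Kn^{-\gamma})\|F_k-\mu\|_*+K\eta_n.$$

The product over $k\le N$ of the factors in parentheses is bounded, which proves (2.8). The same deterministic argument applies to the constant sequence $\hat F$, because $\hat F=\Psi_n\hat F\ge E_n$. $\square$

We will use repeatedly that $\sum_{k\le N}(k+1)^3e_k\le K$.

## 3. How the Sampler Forgets Its Start

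### 3.1. An upper bound by coupling

Couple two copies of the sampler as follows. Given $(F_k,F_k')$, draw the pairs $(\xi_i,\xi_i')$ independently, each from a maximal coupling. Take a gamma process $\Gamma$ with shape measure $\alpha$ and standard exponential variables $\zeta_i$, all independent. Set $\Sigma=\Gamma(\mathcal X)+\sum_i\zeta_i$ and

$$F_{k+1}=\frac{\Gamma+\sum_i\zeta_i[\xi_i]}{\Sigma},\qquad F'_{k+1}=\frac{\Gamma+\sum_i\zeta_i[\xi'_i]}{\Sigma}.\tag{3.1}$$

Once the two chains are equal, they stay equal. Let $\Delta_k=F_k-F_k'$, and let $\mathcal A_k$ be the event that both chains satisfy (2.8) at times $0,\dots,k$.

**Theorem 1.** *For any two starts and all $k\le N$,*

$$\mathrm E\big(\|\Delta_k\|_1;\mathcal A_k\big)\le K\{(k+1)^3\rho^k+n^{-1}\}.$$

**Proof.** Condition on the past up to time $k$, suppose that $\mathcal A_k$ holds, and omit the index $k$ from $F,F',\Delta$. We have

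$$F(\cdot\mid C)-F'(\cdot\mid C)=\frac{\Delta(\cdot\cap C)}{F(C)}-\frac{F'(\cdot\mid C)\Delta(C)}{F(C)}.\tag{3.2}$$

Let $J$ be the number of indices with $\xi_i\ne\xi_i'$. The weights $\omega_i=\zeta_i/\Sigma$ have mean at most $1/n$. By (3.2) and (2.5),

$$\mathrm E\|\Delta_{k+1}\|_1\le\frac{2\mathrm EJ}{n}\le\frac1n\sum_{i\in\mathcal C}\frac{|\Delta|(C_i)+|\Delta(C_i)|}{F(C_i)}\le(\rho+Ke_k)\|\Delta\|_1+K\|\Delta\|.\tag{3.3}$$

Because of its last term, (3.3) is not a contraction. We control that term through the linearization.

Evaluated at an interval $I$, the right side of (3.2) has supremum and variation in $C$ at most $K\|\Delta\|_1$. Apply (2.4), and then replace $F$ and $F'$ by $\mu$ while keeping $\Delta$. This gives

$$\|\Psi_nF-\Psi_nF'-M\Delta\|\le Ke_k\|\Delta\|_1.\tag{3.4}$$

With $\chi_i=[\xi_i]-[\xi_i']$,

$$\Delta_{k+1}-(\Psi_nF-\Psi_nF')=\frac1n\sum_i(\chi_i-\mathrm E\chi_i)+\frac1n\sum_i(\zeta_i-1)\chi_i+\Big(1-\frac\Sigma n\Big)\sum_i\omega_i\chi_i.$$

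Symmetrize the first sum with independent signs, and condition on all the pairs. Only $J$ terms are nonzero. Order these terms by $\xi_i$, and separately by $\xi_i'$, and apply Doob's maximal inequality. The conditional expected norm is then at most $K\sqrt J/n$. The same ordering argument bounds the second sum.

Since $\Sigma$ is independent of the weights $\omega_i$, the third term has conditional expected norm at most $Kn^{-1/2}J/n\le K\sqrt J/n$. Also $\mathrm EJ\le Kn\|\Delta\|_1$ by (3.3). Together with (3.4), this gives

$$n\,\mathrm E\|\Delta_{k+1}-M\Delta\|\le Ke_k\,n\|\Delta\|_1+K\sqrt{n\|\Delta\|_1}.\tag{3.5}$$

Now remove the conditioning. Let $x_k=n\mathrm E(\|\Delta_k\|;\mathcal A_k)$ and $y_k=n\mathrm E(\|\Delta_k\|_1;\mathcal A_k)$. The events $\mathcal A_k$ decrease, so (3.3), (3.5) and Lemma 1 imply

$$y_{k+1}\le\rho y_k+Ke_ky_k+Kx_k,$$

$$x_k\le Kn(k+1)^2\rho^k+K\sum_{j<k}(k-j)^2\rho^{k-j}(e_jy_j+\sqrt{y_j}).$$

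Writing $a_k=(k+1)^3\rho^k$ and substituting the second inequality into the first, we obtain

$$y_k\le Kna_k+K\sum_{j<k}a_{k-j}(e_jy_j+\sqrt{y_j}).$$

Put $z_k=y_k/(na_k+1)$ and $\bar z=\max_{k\le N}z_k$. Since $a_{k-j}a_j\le(j+1)^3a_k$ and $a_j\le\rho^{-(k-j)}a_k$,

$$z_k\le K(1+\sqrt{\bar z})+K\sum_{j<k}(j+1)^3e_jz_j.$$

The discrete Gronwall inequality gives $\bar z\le K(1+\sqrt{\bar z})$. Hence $\bar z\le K$. $\square$

### 3.2. A lower bound from the initial imputations

**Theorem 2.** *Fix $\epsilon>0$ and let $r\in[\rho/2,\rho]$. Let $B\subset[0,T]$ be a finite set that contains no exact observation, with $\alpha(B)=0$ and $m\ge r$ on $B$. If at least $\epsilon n$ coordinates of $\xi^0$ lie in $B$, then for $k\le N$,*

$$\Pr\{F_k(B)\ge cr^k\}\ge1-\frac K{nr^k}-n^{-2}.$$

*The constants may depend on $\epsilon$, but not on $r$ or $B$.*

**Proof.** For $x\in B$, put

$$\lambda_j(x)=\frac{n}{n+\bar\alpha}\,m_{n,F_j}(x),\qquad\Lambda_k(x)=\prod_{j<k}\lambda_j(x).$$

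Then $\mathrm E(F_{j+1}\{x\}\mid F_j)=\lambda_j(x)F_j\{x\}$. Hence

$$L_k=\sum_{x\in B}F_k\{x\}/\Lambda_k(x)$$

is a nonnegative martingale. It satisfies $\epsilon n/(n+\bar\alpha)\le\mathrm EL_0\le1$ and $\mathrm{Var}\,L_0\le1/n$.

Since $F_j(C)\le1$, (2.6) gives $\lambda_j(x)\ge c$. While (2.8) holds, (2.5) also gives $\lambda_j(x)\ge r-Ke_j$. Use the first bound for a bounded number of initial steps and the second thereafter. It follows that $\Lambda_{j+1}(x)\ge cr^{j+1}$ if (2.8) holds through time $j$.

Let $\varphi=1_B/\Lambda_{j+1}$, which is known at time $j$. Adding the variances from the imputation step and the Dirichlet step gives

$$\mathrm{Var}(L_{j+1}\mid\text{past})\le\frac2{(n+\bar\alpha)^2}\sum_i\mathrm E\{\varphi(\xi_i^{j+1})^2\mid\text{past}\}\le\frac2n(\sup\varphi)L_j.$$

Stop the martingale when (2.8) first fails. The stopped martingale has variance at most $K/(nr^k)$ at time $k$. By Chebyshev's inequality and Lemma 3, with the stated probability no stopping occurs and $L_k\ge\epsilon/2$. On that event $F_k(B)\ge cr^kL_k$. $\square$

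By contrast, the posterior puts little mass off the exact observations. Let $O$ be $[0,T]$ with the exact observations removed. Then

$$\mathrm E\{F_{k+1}(O)\mid F_k\}\le\bar\alpha/n+(\sup m_{n,F_k})F_k(O).$$

Apply this to the stationary chain at $k=N$. By Lemma 3 and (2.5),

$$\mathrm E_{\Pi_n}F(O)\le\bar\alpha/n+(\rho+K\eta_n)\mathrm E_{\Pi_n}F(O)+n^{-2},$$

and therefore

$$\mathrm E_{\Pi_n}F(O)\le K/n.\tag{3.6}$$

## 4. The Main Theorems

In what follows, $k_n$ is a deterministic sequence. Limits of quantities that depend on the data are in probability.

**Theorem 3.** *Assume A1–A6 and $\rho>0$.*

*(i) If $n\rho^{k_n}\to\infty$, then $d_n(k_n,T)\to1$.*

*(ii) If $n(\log n)^3\rho^{k_n}\to0$, then $d_n(k_n,T)\to0$.*

*(iii) Suppose $\alpha$ has no atoms, and the censored coordinates of $\xi^0$ are drawn independently from $\alpha(\cdot\mid C_i)$. If $\limsup k_n/t_n<1$, then $d_{TV}(\mathcal L(F^{(T)}_{k_n}\mid\mathrm D_n),\Pi_n^{(T)})\to1$.*

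Part (iii) shows that initializing from the base measure is, to first order, as slow as the worst start.

**Proof.** (i) Choose a deterministic $x_n\in(0,T)$ with $\alpha\{x_n\}=0$ and $m(x_n)\ge\rho-1/n$. Almost surely it is not an observation. Set $\xi_i^0=x_n$ whenever $x_n\in C_i$. By (2.6), Theorem 2 applies with $B=\{x_n\}$ and $r=\rho-1/n$. Since $k_n\le N$ eventually,

$$\Pr\big(F_{k_n}\{x_n\}\ge c\rho^{k_n}\big)\to1.\tag{4.1}$$

The posterior probability of this event is zero, by (2.1).

(ii) Use the coupling of Section 3.1, with $F_k'$ stationary. Let $k_1$ be the least integer with $n(\log n)^3\rho^{k_1}\le1$. By Theorem 1, $\mathrm E(n\|\Delta_k\|_1;\mathcal A_k)\le K$ for $k_1\le k\le N$.

Fix $u>0$. On $\mathcal A_k\cap\{n\|\Delta_k\|_1\le u\}$, each pair of imputations disagrees with probability at most $Ku/n$, by (3.2). So the chains meet at the next step with probability at least some $p_u>0$ that does not depend on $n$. Hence $q_k=\Pr(F_k\ne F_k')$ satisfies

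$$q_{k+1}\le q_k-p_u(q_k-K/u-2n^{-2}).$$

Consequently,

$$q_k\le(1-p_u)^{k-k_1}+K/u+2n^{-2}\qquad(k_1\le k\le N).$$

Take $k=\min(k_n,N)$, so that $k-k_1\to\infty$. Let $n\to\infty$ and then $u\to\infty$. The bound is uniform in the start, and $d_n(\cdot,T)$ is nonincreasing.

(iii) Choose $r\in[\rho/2,\rho)$ with $nr^{k_n}\to\infty$, and an open interval $I\subset(0,T)$ on which $m\ge r$. By (2.6), the expected number of censored coordinates of $\xi^0$ in $I$ is at least

$$\bar\alpha^{-1}\int_I\#\{i\in\mathcal C:x\in C_i\}\,\alpha(dx)\ge cn.$$

By independence, the actual number is at least $cn/2$ with probability tending to one. Apply Theorem 2 to the set $B$ of these values. It gives $nF_{k_n}(O)\to\infty$ in probability, whereas $nF(O)$ is tight under the posterior by (3.6). $\square$

We turn to the Bernstein-von Mises theorem. Identify measures with their distribution functions in $\mathcal D[0,T]$, equipped with the Skorohod metric, and let $d_{BL}$ be the bounded Lipschitz distance between laws on this space. Let $\mathbb G$ be the continuous Gaussian limit of $\sqrt n(\hat F-\mu)$, described in Lemma 4 of the Appendix. Put

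$$\beta_n(k)=\sup_{\xi^0}d_{BL}\big(\mathcal L(\sqrt n(F_k-\hat F)\mid\mathrm D_n,\xi^0),\ \mathcal L(\mathbb G)\big).$$

**Theorem 4.** *Assume A1–A6 and $\rho>0$. For $\beta_n(k_n)\to0$, it is necessary that $\sqrt n\,\rho^{k_n}\to0$, and sufficient that $\sqrt n(\log n)^3\rho^{k_n}\to0$.*

**Proof.** Every $\xi^j$ is a start, so $\beta_n$ is nonincreasing by the Markov property. For sufficiency we may therefore assume $k_n\le2t_n$. Couple the chain with a stationary one. By Theorem 1,

$$\mathrm E(\sqrt n\|\Delta_{k_n}\|;\mathcal A_{k_n})\le K\{\sqrt n(\log n)^3\rho^{k_n}+n^{-1/2}\}\to0$$

uniformly in the start. Also $\Pr(\mathcal A_{k_n})\ge1-2n^{-2}$. The stationary chain has the required limit by Lemma 4, and sufficiency follows.

For necessity, suppose $\sqrt n\,\rho^{k_n}\ge\epsilon>0$ along a subsequence. Then $n\rho^{k_n}\to\infty$ along it, and (4.1) holds for the start constructed there. Since $\mathbb G$ is continuous, $\sqrt n\hat F\{x_n\}\to0$. So $\sqrt n(F_{k_n}-\hat F)$ has a jump of at least $c\epsilon/2$ with probability tending to one. The largest jump is a Lipschitz functional on $\mathcal D[0,T]$, and it vanishes at $\mathbb G$. Hence $\beta_n(k_n)$ stays bounded away from zero along the subsequence. $\square$

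We have not determined whether the $O(\log\log n)$ gaps in Theorems 3 and 4 can be reduced to $O(1)$. Also, the lower bound of Theorem 4 concerns the worst start, and does not exclude faster convergence from a carefully chosen one.

## 5. The Whole Range of the Data

Condition A6 remains true when $T$ is increased, and $g(T)\to0$ as $T\to\infty$. By Theorem 3, no fixed multiple of $\log n$ iterations therefore suffices on $[0,W_{\max}]$, where $W_{\max}=\max_iW_i$. When the hazards are proportional in the tail, we can identify the polynomial order.

**Theorem 5.** *Assume A1–A6 and $\rho>0$, and suppose that for some $\kappa>0$,*

$$S_Y(t)/S_Y(T)=\{S_X(t)/S_X(T)\}^\kappa\qquad(t\ge T).$$

*Then $d_n(k_n,W_{\max})\to1$ if $k_n=o(n^{\kappa/(1+\kappa)})$, and $d_n(k_n,W_{\max})\to0$ if $k_n\ge n^{\kappa/(1+\kappa)}(\log n)^6$.*

**Proof.** Put $p=1/(1+\kappa)$. Let $w_1>\dots>w_\ell$ be the observations beyond $T$, and let $w_{\ell+1}=T$. Set $\sigma_i=1$ if $w_i$ is uncensored and $\sigma_i=0$ otherwise. Then $\ell/n$ has a positive limit. By proportionality of the hazards, given $\ell$ and the $w_i$, the $\sigma_i$ are independent Bernoulli$(p)$ variables. Below, $O_P$ refers to the law of the data.

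Write $S(t)=F(t,\infty)$. By (2.1) and the neutrality of the Dirichlet process, $S(T)$ and the ratios

$$B_i=\frac{S(w_i)}{S(w_{i+1})}\sim\mathrm{Beta}(u_i,v_i),\qquad u_i=\alpha(w_i,\infty)+i-\sigma_i,\quad v_i=\alpha(w_{i+1},w_i]+\sigma_i,\tag{5.1}$$

are independent under the posterior. This is the usual calculation for right censoring, as in Susarla and Van Ryzin (1976).

*Lower bound.* Let $r\ge2$ be the least index with $\sigma_r=\sigma_{r-1}=1$, so that $r=O_P(1)$. Put $x=w_r$, $x'=w_{r-1}$ and $\Theta=F\{x,x'\}$.

Under the posterior, $F\{x'\}/\Theta$ is uniform on $(0,1)$. The ratio $\Theta/S(w_{r+1})$ is $\mathrm{Beta}(2,\alpha(w_{r+1},\infty)+r-2)$ and is independent of $S(w_{r+1})$. Conditioning on the imputations shows that $\mathrm E\{1/S(T)\}\le(n+\bar\alpha)/(\ell-1)$. Since $\mathrm EB_i^{-1}=1+v_i/(u_i-1)$,

$$\mathrm E_{\Pi_n}\Theta^{-1}\le\frac{n+\bar\alpha}{\ell-1}\,(r+\bar\alpha)\exp\Big(\bar\alpha+\sum_{i=3}^\ell\frac{\sigma_i}{i-2}\Big)=O_P(n^p).$$

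Let $Q$ be the number of censored observations imputed in $\{x,x'\}$. Given $F$, it dominates a Binomial$(n_1,\Theta)$ variable, where $n_1$ is the number of right censored observations below $x$. With probability tending to one, $n_1\ge cn$. Thus, at stationarity,

$$\mathrm E(Q+2)^{-1}\le n_1^{-1}\mathrm E\Theta^{-1}=O_P(n^{p-1}).$$

Draw a stationary start, and move every censored coordinate at $x'$ to $x$. Each censoring set contains both points or neither. So the result is a start, and the chain with $x$ and $x'$ identified is still stationary.

Let $Q_k$ be the value of $Q$ for $\xi^k$, and let $V_k=F_k\{x'\}/F_k\{x,x'\}$. With $V_{-1}=0$,

$$\mathrm E(V_k\mid F_{k-1},Q_k)=\frac{1+Q_kV_{k-1}}{Q_k+2}\le V_{k-1}+\frac1{Q_k+2}.$$

Hence $\mathrm EV_{k_n}\le(k_n+1)O_P(n^{p-1})\to0$. Since the posterior law of this ratio is uniform, $d_n(k_n,W_{\max})\to1$.

*Upper bound.* Divide $(T,w_1]$ into consecutive blocks $(s,s']=(w_{r+1},w_{r'}]$. Here $r'=r-\lfloor r/8\rfloor$ if $r>(\log n)^2$, and $r'=r$ otherwise. There are $O((\log n)^2)$ blocks. Exactly $r$ observations exceed $s$, and $r-r'$ of them lie in $(s,s')$.

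Let $R=\#\{i:\xi_i>s\}$ and $h_n=n^{1-p}(\log n)^2$. We claim that, for data in a set of probability tending to one, every block satisfies the following bounds at stationarity:

$$\Pr(R>rh_n)\le n^{-3},\qquad\text{and}\qquad\Pr\{S(s')/S(s)<1/2\}\le n^{-3}\ \text{ if }r'<r.\tag{5.2}$$

For the first bound take $q=\lceil3\log n\rceil$. Jensen's inequality, given the imputations, shows that $\mathrm ER^q\le(n+\bar\alpha)^q\mathrm ES(s)^q$. When $\sigma_i=1$, we have $\mathrm EB_i^q\le u_i/(u_i+q)$. Therefore

$$(\mathrm ER^q)^{1/q}\le(n+\bar\alpha)\exp\Big(-\sum_{i=r+1}^\ell\frac{\sigma_i}{i+\bar\alpha+q}\Big)\le O_P(1)\,n^{1-p}(r+q)^p.$$

The $O_P(1)$ term is uniform in $r$ by Kolmogorov's maximal inequality. As $(r+q)^p\le2rq$, Markov's inequality gives the first bound.

For the second bound take $q=\lfloor r/8\rfloor$, and use $\mathrm EB_i^{-q}\le\exp\{qv_i/(u_i-q)\}$. For $r'\le i\le r$ we have $u_i-q\ge r/2$, and the $v_i$ sum to at most $r/4$. So the probability is at most $(\sqrt e/2)^q\le n^{-3}$. This proves (5.2).

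Now couple an arbitrary chain $F_k$ with a stationary chain $F_k'$ in stages. In each stage we couple collapsed transitions, and complete each chain from its own conditional law. By the proof of Theorem 3(ii), the chains agree on $[0,T]$ after $N$ steps with probability tending to one.

Suppose that they agree on $[0,s]$. Let $G,G'$ be the conditional distributions of $F_k,F_k'$ on $(s,\infty)$, with $(s',\infty)$ collapsed, and let $\vartheta_k=d_{TV}(G,G')$. First draw identical imputations with $(s,\infty)$ collapsed, which determines a common value of $R$. Then refine the values beyond $s$ by maximal couplings. There are three kinds of such values.

- The $R-r$ values whose censoring time is at most $s$ each disagree with probability $\vartheta_k$.
- The at most $r-r'$ values censored in $(s,s')$ each disagree with probability at most $2\vartheta_k/G'(s',\infty)$, by (3.2).
- All the others agree.

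If $r'=r$ or $G'(s',\infty)\ge1/2$, the expected number of disagreements given $R$ is thus at most $(R-r/2)\vartheta_k$. Use common gamma variables as in (3.1). This preserves agreement on $[0,s]$, and each disagreement contributes at most $1/R$ to the expectation of $\vartheta_{k+1}$. Hence

$$\mathrm E(\vartheta_{k+1}\mid\text{past},R)\le\Big(1-\frac r{2R}\Big)\vartheta_k.$$

Restrict to paths on which the stationary chain avoids the events in (5.2). After $\lceil10h_n\log n\rceil$ steps, the expectation of $\vartheta_k$ on these paths is at most $n^{-5}$. One more step makes the chains agree on $[0,s']$, except with probability $n^{-4}$.

All the stages together take $O(n^{1-p}(\log n)^5)$ steps, which is less than $n$. By (5.2) and a union bound, the total failure probability tends to zero. $\square$

## A. Appendix

Part (i) of the next lemma is the limit theorem of Chang (1990), and part (ii) is the statement of Theorem 3 of Kim (2009). The proof of (ii) adapts the autoregressive approximation of Nielsen (2000) and Kamatani (2014). Put $f_t=1_{[0,t]}-\mu[0,t]$, and let $H$ be as in Lemma 1.

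**Lemma 4.** *There is a continuous centered Gaussian process $\mathbb G$ on $[0,T]$, with covariance $\langle f_s,(1-H)^{-1}f_t\rangle$, such that*

*(i) $\sqrt n(\hat F-\mu)$ converges weakly to $\mathbb G$;*

*(ii) the posterior law of $\sqrt n(F-\hat F)$ converges weakly in probability to the law of $\mathbb G$.*

**Proof.** Identify a signed measure $\Delta$ of total mass zero with $u(t)=\Delta[0,t]$. Then $\|\Delta\|$ is equivalent to the supremum norm of $u$. With $F_X=1-S_X$, and similarly for $Y$ and $Z$,

$$(Mu)(t)=m(t)u(t)-\int_{[0,t]}\frac{S_X(t)}{S_X(y)}u(y)\,dF_Y(y)-\int_{(t,T]}\frac{F_X(t)}{F_X(z)}u(z)\,dF_Z(z).$$

This formula extends $M$ to $\mathcal D[0,T]$ and preserves continuity. Lemma 1 persists, because step functions are uniformly dense.

Taking $\Delta=[x]-\mu$ shows that $M$ maps the function $t\mapsto f_t(x)$ to $t\mapsto Hf_t(x)$. By Fubini's theorem, applying $M^j$ to any of the Gaussian processes below therefore replaces $f_t$ by $H^jf_t$ in its covariance.

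A uniformly bounded class of functions of uniformly bounded variation is Donsker (van der Vaart (1998), Example 19.11). Apply its asymptotic equicontinuity to the functions $C\mapsto F(I\mid C)-\mu(I\mid C)$, and use (2.3). Uniformly over $\|F-\mu\|\le K\eta_n$, we get

$$\Psi_nF-\mu=M(F-\mu)+(\Psi_n\mu-\mu)+o_P(n^{-1/2}).\tag{A.1}$$

(i) The process $\sqrt n(\Psi_n\mu-\mu)$ is the empirical process of $\Pr(X_i\le t\mid W_i,\delta_i)$, which is monotone in $t$. It converges to a continuous Gaussian process. By (2.7) and the law of total covariance, the limit has covariance $\langle f_s,(1-H)f_t\rangle$. Put $F=\hat F$ in (A.1) and apply $(1-M)^{-1}=\sum_jM^j$. This proves (i).

(ii) Run the stationary chain, and let

$$U_k=\sqrt n(F_k-\hat F),\qquad \Xi_{k+1}=\sqrt n(F_{k+1}-\Psi_nF_k).$$

By Lemma 3 and (A.1), $\|U_k\|\le K\log n$ and $U_{k+1}=MU_k+\Xi_{k+1}+o_P(1)$, uniformly for $N/2\le k<N$. By Lemma 1,

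$$U_N=\sum_{0\le j<\lfloor N/2\rfloor}M^j\Xi_{N-j}+o_P(1).\tag{A.2}$$

Split $\Xi_{k+1}$ into $\sqrt n(P_{k+1}-\Psi_nF_k)$ and $\sqrt n(F_{k+1}-P_{k+1})$. Given the past, the first part is an empirical process of independent variables whose average distribution tends uniformly to $\mu$. Its covariance tends to $\langle f_s,Hf_t\rangle$ by (2.4) and (2.7). The central limit theorem for independent processes indexed by a bounded VC class gives a continuous Gaussian limit (van der Vaart and Wellner (1996), Theorem 2.11.1).

Given the imputations, $F_{k+1}$ is a normalized, time-changed gamma process. So the second part converges to a $\mu$-Brownian bridge by Donsker's theorem.

Both limits hold along every sequence of conditioning values that tends uniformly to $\mu$. Thus any fixed number of the terms $\Xi_N,\Xi_{N-1},\dots$ converge jointly to independent Gaussian processes with covariance $\langle f_s,(1+H)f_t\rangle$.

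The symmetrization and maximal inequalities used for (3.5), now applied to all $n$ indices, give $\mathrm E\|\Xi_k\|\le K$. By Lemma 1, the tails of the series (A.2) are therefore uniformly small. The limit of $U_N$ is Gaussian with covariance

$$\sum_{j\ge0}\langle H^jf_s,(1+H)H^jf_t\rangle=\langle f_s,(1-H)^{-1}f_t\rangle.$$

Since $F_N$ has law $\Pi_n$, this proves (ii). $\square$

**Remark.** Kim (2009) deduces (ii) from his Theorem 2. That theorem identifies (2.1) with the image, under the self-consistency equations, of a Dirichlet posterior on the law of $(W,\delta)$. The following example shows that the identity can fail.

Take two observations, one right censored at 1 and one left censored at 2. Let $\alpha$ give mass one to each of $[0,1]$, $(1,2]$ and $(2,\infty)$, and let $a_1,a_2,a_3$ be the $F$-masses of these cells. By (2.1), their posterior density is proportional to $(1-a_1)(1-a_3)$.

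In the other construction, let $y$ and $z$ be the masses of the two censoring distributions at the observed times. Then

$$\big(a_1(1-z),\ a_2(1-y-z),\ a_3(1-y),\ y(1-a_1),\ z(1-a_3)\big)$$

is uniform on the simplex. The Jacobian with respect to $(a_1,a_3,y,z)$ is

$$(1-y)(1-z)(1-a_1)(1-a_3)-yza_1a_3=(1-y-z)(1-a_1)(1-a_3)+yza_2.$$

Lemma 1 of Kim (2009) keeps only the diagonal product, and so omits the term $yza_1a_3$. Integrating over $y,z>0$ with $y+z<1$ gives a density proportional to $4(1-a_1)(1-a_3)+a_2$. The two posteriors differ.
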